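# ON THE OPTIMAL RATES OF DECONVOLUTION FROM A BOUNDED OBSERVATION WINDOW

Claude

*Autonomous unpublished manuscript*

Measuring instruments have a finite range. We ask how well a density $f$ of Hölder smoothness $k$ can be estimated at a point from $n$ copies of $Y=X+\varepsilon$ when $Y$ is censored outside a window $[-R,R]$. The error law is known, has a moment of some positive order and has a nonvanishing characteristic function. For ordinary smooth errors, and supersmooth errors of order $\beta<1$, there is a critical radius, possibly infinite: a wider window retains the usual rate, and a narrower one does not identify the target. For supersmooth errors of order $\beta\ge1$, every window permits consistent estimation at every point. In this case, under regularity conditions on the characteristic function and the tails of the error, we find the minimax rate for fixed and growing windows. For a fixed window it is $(\log n/\log\log n)^{-k/2}$ for normal errors and $(\log n/\log\log n)^{-\min(k,\beta^2-1)/\beta}$ for symmetric stable errors with $1<\beta<2$. For standard Cauchy errors, the minimax root mean squared error is asymptotic to $\pi/\{8(\log\log n)^2\}$, whatever the value of $k$. Thus a smoother error can make deconvolution easier.

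*Key words and phrases.* Deconvolution, censoring, identifiability, optimal rates of convergence, analytic continuation, heavy tails.

## 1. Introduction

Let $X$ have an unknown density $f$, and let $Y=X+\varepsilon$, where $\varepsilon$ is independent of $X$ and has a known distribution $F_\varepsilon$ with characteristic function $\phi$. An instrument with range $[-R,R]$ reports

$$Z=\max\{-R,\min(Y,R)\}.\tag{1.1}$$

We wish to estimate $f(x_0)$ from $n$ independent copies of $Z$. The point $x_0$ is fixed and need not lie in the window.

Following Fan (1991), we let $f$ range over the set $\mathcal C$ of densities satisfying

$$|f^{(m)}(x)-f^{(m)}(x')|\le B|x-x'|^\alpha,\tag{1.2}$$

where $0\le\alpha<1$ and $k=m+\alpha>0$. The minimax risk is

$$r_n(R)=\inf_{\hat T}\sup_{f\in\mathcal C}\big[E_f\{\hat T(Z_1,\dots,Z_n)-f(x_0)\}^2\big]^{1/2}.\tag{1.3}$$

The uncensored problem is well understood; see Carroll and Hall (1988), Stefanski and Carroll (1990), Zhang (1990) and Fan (1991). Fan calls the error *ordinary smooth* of order $\beta>0$ if $|\phi(t)|\asymp|t|^{-\beta}$ for large $|t|$. He calls it *supersmooth* of order $\beta$ if, for some $\gamma>0$, the function $|\phi(t)|\exp(|t|^\beta/\gamma)$ eventually lies between two powers of $|t|$. Under side conditions, the optimal rates are $n^{-k/(2k+2\beta+1)}$ and $(\log n)^{-k/\beta}$, which he summarizes as "the smoother, the harder."

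The target $f(x_0)$ is local, but the deconvolution kernel estimator generally uses observations from the whole line. Are the distant observations needed? How wide must the window be to retain the usual rate? What can be done with a narrower one?

The answers divide the error distributions in a new place. Assume that $\phi$ has no real zeros and that $\varepsilon$ has a moment of some positive order. Supersmooth errors of order $\beta<1$ behave like ordinary smooth ones: except at one critical radius, the window either retains the usual rate or destroys identifiability. For supersmooth errors of order $\beta\ge1$, consistent estimation is always possible. If, in addition, $\phi$ is regular in the sense of (A2) below and the error density is asymptotic to a multiple of $|x|^{-1-p}$, then

$$r_n(R)\asymp N_n^{-k/\beta}+(R+D_n)^{-1-p},\tag{1.4}$$

uniformly for $R$ bounded away from zero. Here $N_n$ and $D_n$ are given in (2.3). The first term is the usual rate, up to a power of $\log\log n$. The second is the order of the error density at the greatest distance to which the data can be extrapolated. It does not depend on the smoothness of $f$, and it decreases as the error becomes smoother.

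Later work on deconvolution includes sharp constants [Butucea and Tsybakov (2008)] and characteristic functions with zeros [Belomestny and Goldenshluger (2021)], both for uncensored data. Local inversion formulas for particular errors, such as the double exponential, are familiar; see Hirschman and Widder (1955) and van Es and Kok (1998).

The closest work in method concerns extrapolation. Meister (2007) continues the Fourier transform of a compactly supported density from a bounded set of *frequencies*. Extrapolation of analytic functions from noisy values is studied by Ibragimov (2000), Demanet and Townsend (2019) and Batenkov, Demanet and Mhaskar (2019). Trefethen (2020) describes the exponential loss of significant digits along a strip, which is the source of our iterated logarithm when $\beta=1$. Lemmas 5.1 and 5.2 are statistical versions of these ideas. Extrapolation recovers the density of $Y$ only on a slowly growing interval, and the question here is what that reveals about $f$. We know of no earlier minimax results for (1.3).

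Section 2 describes the estimators and their rates. Section 3 explains and states the matching lower bounds. Section 4 contains some remarks, and Section 5 the proofs.

## 2. Window estimators

Let $g=f*F_\varepsilon$ be the density of $Y$. Write $\phi_u(t)=\int e^{itx}u(x)\,dx$, and let $\mathcal F^{-1}$ denote the inverse transform. Fix a kernel $K$ such that $\phi_K$ is even and infinitely differentiable, $0\le\phi_K\le1$, $\phi_K=1$ on $[-\frac12,\frac12]$ and $\phi_K=0$ outside $[-1,1]$. Put

$$K_\lambda(x)=\lambda K(\lambda x),\qquad L_\lambda=\mathcal F^{-1}[\phi_K(t/\lambda)/\phi(t)].\tag{2.1}$$

The usual estimator is $n^{-1}\sum_iL_\lambda(x_0-Y_i)$. Throughout the paper we assume:

**(A1)** $\phi(t)\ne0$ for all real $t$, and $E|\varepsilon|^q<\infty$ for some $q\in(0,1]$.

If $\Psi(t)=e^{-itx_0}/\phi(t)$ extends to an entire function, define the *critical radius* to be its exponential type,

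$$R_*=\limsup_{\rho\to\infty}\rho^{-1}\log\max_{|z|=\rho}|\Psi(z)|.$$

Otherwise put $R_*=\infty$. When $R>R_*$, the kernel can be modified so that the censored observations receive weight zero.

**THEOREM 1.** *Assume (A1) and $R>R_*$. If the error is ordinary smooth of order $\beta$, then $r_n(R)=O(n^{-k/(2k+2\beta+1)})$. If it is supersmooth of order $\beta<1$, then $r_n(R)=O((\log n)^{-k/\beta})$.*

For supersmooth errors of order $\beta\ge1$, the density $g$ is analytic. We estimate it in the window, extrapolate the estimate $\hat g$, and use

$$\hat T=\int_{-D}^{D}V(x)\,\hat g(x_0-x)\,dx\tag{2.2}$$

with a suitable radius $D$ and deconvolution kernel $V$.

**THEOREM 2.** *Assume (A1), and let the error be supersmooth of order $\beta\ge1$. Then $r_n(R)\to0$ for every $R>0$ and every $x_0$. If $\beta=1$ and $R_*<\infty$, then $r_n(R)=O((\log n)^{-k})$ for every $R>0$.*

To obtain rates in the other cases we use two regularity conditions. The first implies that the error is supersmooth of order $\beta$, and hence has a bounded continuous density $f_\varepsilon$.

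**(A2)** For some $\beta\ge1$, $\gamma>0$ and $b\ge0$, the function $a(t)=\phi(t)\exp(|t|^\beta/\gamma)$ is infinitely differentiable on $(0,\infty)$, and $|a(t)|+|(1/a)^{(j)}(t)|\le C_jt^b$ for all $t\ge1$ and $j\ge0$.

**(A3)** Either $f_\varepsilon(x)\sim A|x|^{-1-p}$ as $|x|\to\infty$, for some $A,p\in(0,\infty)$, or $\beta>1$ and all moments of $\varepsilon$ are finite. In the second case we write $p=\infty$.

Define

$$N_n=\frac{\log n}{\log\{e+(\log n)^{1-1/\beta}/R\}},\qquad
D_n=\begin{cases}N_n^{1-1/\beta},&\beta>1,\\[2pt] \dfrac{2}{\pi\gamma}\log\log n,&\beta=1.\end{cases}\tag{2.3}$$

**THEOREM 3.** *Assume (A1)–(A3), and let $R_0>0$. For all large $n$ and all $R\ge R_0$,*

$$r_n(R)\le C\{N_n^{-k/\beta}+(R+D_n)^{-1-p}\},\tag{2.4}$$

*where $C$ does not depend on $n$ or $R$, and the second term is omitted if $p=\infty$. If $\beta=1$ and $R$ is fixed, then $r_n(R)\le\{\frac12+o(1)\}AD_n^{-1-p}$.*

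**EXAMPLE.** Theorems 1–3, the lower bounds of Section 3 and the results of Fan (1991) give the following optimal rates.

| Error distribution | No censoring | Fixed window |
|---|---|---|
| Double exponential | $n^{-k/(2k+5)}$ | Same, for $-R<x_0<R$ |
| Gamma($\beta$), $\beta$ an integer | $n^{-k/(2k+2\beta+1)}$ | Same, for $-R<x_0<R$ |
| Gamma($\beta$), $\beta$ not an integer | $n^{-k/(2k+2\beta+1)}$ | Not identifiable |
| Symmetric stable, $\beta<1$ | $(\log n)^{-k/\beta}$ | Not identifiable |
| Cauchy | $(\log n)^{-k}$ | $(\log\log n)^{-2}$ |
| Student $t_p$ | $(\log n)^{-k}$ | $(\log\log n)^{-1-p}$ |
| Logistic | $(\log n)^{-k}$ | Same, for every $x_0$ |
| Symmetric stable, $1<\beta<2$ | $(\log n)^{-k/\beta}$ | $(\log n/\log\log n)^{-\min(k,\beta^2-1)/\beta}$ |
| Normal, or $0.7N(1,1)+0.3N(-1,1)$ | $(\log n)^{-k/2}$ | $(\log n/\log\log n)^{-k/2}$ |

In the first two rows $1/\phi$ is a polynomial, so $R_*=|x_0|$ and $f(x_0)$ is not identifiable outside the window. In the next two, $1/\phi$ is not entire. For the logistic law, $1/\phi(t)=\sinh(\pi t)/(\pi t)$.

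For symmetric stable laws with $1\le\beta<2$, we have $a=1$ and $p=\beta$. For the normal mixture, $a(t)=0.7e^{it}+0.3e^{-it}$. For Student's law, (A2) holds with $\beta=1$ by the asymptotic expansion of the modified Bessel function, which may be differentiated termwise.

## 3. Lower bounds

We first explain the construction informally. The usual method perturbs $f$ by a rapid oscillation, which convolution makes small everywhere. With censored data, the perturbation of $g$ need only be small in the window and have negligible total mass on each side. It is therefore natural to choose the perturbation of $g$ first, and then deconvolve it.

Let $G$ be a density, and put $U=\mathcal F^{-1}[\phi_G/\phi]$. Moving a copy of $U$ from far away to the location $s$ changes $g$ by essentially $G(\cdot-s)$, and changes $f(x_0)$ by essentially $U(x_0-s)$. Since $1/\phi\approx2-\phi$ near the origin, for a heavy-tailed error we expect

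$$U(x)\approx-f_\varepsilon(x)\quad\text{for large }|x|,$$

however fast $G$ decreases. Thus $f(x_0)$ changes by about $f_\varepsilon(s)$. The change cannot be detected once $G(\cdot-s)$ gives the window mass less than $1/n$.

For $U$ to be well behaved, $G$ must be at least as smooth as the error, and this limits how fast it can decrease. It can have compact support if $\beta<1$. It can decrease roughly like $\exp(-e^{\pi\gamma|x|/2})$ if $\beta=1$, and only like $\exp(-c|x|^{\beta/(\beta-1)})$ if $\beta>1$. So a smoother error makes distant mass harder to hide.

For $\beta>1$ there is a further effect. A negligible correction of $f$ makes the perturbation of $g$ vanish to high order at the center of the window. This replaces $\log n$ by $N_n$, both for the distant mass and for the usual oscillation.

**THEOREM 4.** *Assume (A1), and let the error be ordinary smooth, or supersmooth of order $\beta<1$. If $R<R_*$, there are $f_1,f_2\in\mathcal C$ with $f_1(x_0)\ne f_2(x_0)$ under which $Z$ has the same distribution.*

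**THEOREM 5.** *Assume (A1), let the error be supersmooth of order $\beta\ge1$, and let $R_0>0$. There is $c>0$ such that $r_n(R)\ge cN_n^{-k/\beta}$ for all large $n$ and all $R\ge R_0$.*

**THEOREM 6.** *Assume (A1)–(A3) with $p<\infty$, and let $R_0>0$. There is $c>0$ such that $r_n(R)\ge c(R+D_n)^{-1-p}$ for all large $n$ and all $R\ge R_0$. If $\beta=1$ and $R$ is fixed, then $r_n(R)\ge\{\frac12-o(1)\}AD_n^{-1-p}$.*

Hence the order in (2.4) is exact. Moreover, under (A1)–(A3) with $\beta=1$ and a fixed window,

$$r_n(R)\sim\frac12\,f_\varepsilon\Big(\frac{2}{\pi\gamma}\log\log n\Big).\tag{3.1}$$

The right side does not involve $k$, $B$, $R$ or $x_0$. For standard Cauchy errors it is asymptotic to $\pi/\{8(\log\log n)^2\}$.

## 4. Discussion

**REMARK 1.** For symmetric stable errors with $1<\beta<2$, the exponent $\min(k,\beta^2-1)/\beta$ increases as long as $\beta<\sqrt{k+1}$. If $k\ge3$, the usual ordering is reversed throughout $1\le\beta\le2$. The normal law, which is the hardest symmetric stable error without censoring, is then the easiest with a fixed window.

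**REMARK 2.** Under (A1)–(A3), windows with radii $R_n\ge R_0$ retain the rate $(\log n)^{-k/\beta}$ if and only if, for some $c>0$ and all large $n$,

$$R_n\ge c(\log n)^{\max\{\beta-1,\;k/(1+p)\}/\beta}.$$

The necessary radius is of order $(\log n)^{1/2}$ for normal errors and $(\log n)^{k/2}$ for Cauchy errors.

**REMARK 3.** The estimators use only $n$ and the observations inside the window, while the lower bounds allow one to know on which side each censored observation fell. The results therefore also hold if the side is not recorded.

**REMARK 4.** Theorems 1 and 4 leave open the boundary case $R=R_*$. For light-tailed errors with $\beta=1$ and $R_*=\infty$, we prove consistency but do not identify the rate. Theorem 6 uses the fact that (1.2) does not restrict the tails of $X$; we do not treat classes with such restrictions.

## 5. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, $f$ or $\lambda$, and in statements that are uniform over $R\ge R_0$ they do not depend on $R$. For a random variable, put $\|\xi\|=(E|\xi|^2)^{1/2}$. For $\beta>1$, put $\beta'=\beta/(\beta-1)$.

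All moments of $K$ of positive integer order vanish. Taylor's formula gives, for $f\in\mathcal C$,

$$L_\lambda*g=K_\lambda*f,\qquad\|K_\lambda*f-f\|_\infty\le C\lambda^{-k}.\tag{5.1}$$

Taking $\lambda=1$ shows that $f$, and hence $g$, is uniformly bounded.

In Theorems 1 and 4, there are exponents $0<\bar\beta<\vartheta<1$ such that $|\phi(t)|\ge c\exp(-C|t|^{\bar\beta})$ for all $t$. By Ingham (1934), there is a smooth density $\kappa$ supported in $[-1,1]$ with $|\phi_\kappa(t)|\le C\exp(-c|t|^\vartheta)$. We write $\kappa_\lambda(x)=\lambda\kappa(\lambda x)$.

**PROOF OF THEOREM 1.** Choose $\eta>0$ with $R_*+3\eta<R$. Put $\omega=1_{[-2\eta,2\eta]}*\kappa_{1/\eta}$ and $\tilde K=\omega K_\lambda$. Since $\omega=1$ on $[-\eta,\eta]$ and $K$ decreases rapidly, $\tilde K*f(x_0)=f(x_0)+O(\lambda^{-k})$. Also

$$|\phi_{\tilde K}(t)|=(2\pi)^{-1}|\{\phi_\omega*\phi_K(\cdot/\lambda)\}(t)|\le C\exp\{-c(|t|-\lambda)_+^\vartheta\}.$$

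Let $V=\mathcal F^{-1}[\phi_{\tilde K}/\phi]$. The function $\Psi\phi_{\tilde K}$ is square integrable on the real line and entire of type at most $R_*+3\eta$. By the Paley–Wiener theorem, $V(x_0-y)=0$ for $|y|\ge R$. Thus $n^{-1}\sum_iV(x_0-Y_i)$ is a function of the $Z_i$.

Its mean is $\tilde K*f(x_0)$, and its variance is at most $C\|V\|_2^2/n$. By Parseval's identity, $\|V\|_2^2$ is $O(\lambda^{2\beta+1})$ in the ordinary smooth case and $O(\exp(C\lambda^\beta))$ in the supersmooth case. Take $\lambda=n^{1/(2k+2\beta+1)}$ in the first case, and a small multiple of $(\log n)^{1/\beta}$ in the second. $\square$

The next two lemmas provide the extrapolated estimator $\hat g$.

**LEMMA 5.1.** *Let $0<\rho\le S$, and let $v$ be analytic with $|v|\le M$ on $|z|\le6S$. Let $p_j$ be the orthonormal Legendre polynomials on $[-\rho,\rho]$. Suppose that $\hat c_j$ is unbiased for $\int_{-\rho}^\rho vp_j$ and has variance at most $C/n$. Then $\hat v=\sum_{j<N}\hat c_jp_j$ satisfies, for complex $|z|\le S$,*

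$$\|\hat v(z)-v(z)\|\le CN^2\{M2^{-N}+(3S/\rho)^N(n\rho)^{-1/2}\}.$$

**PROOF.** Laplace's integral for the Legendre polynomials gives

$$|p_j(z)|\le\{(2j+1)/(2\rho)\}^{1/2}(3S/\rho)^j,\qquad|z|\le S.$$

This bounds the standard deviation. The mean of $\hat v$ is $\Pi v$, where $\Pi$ is the orthogonal projection onto the polynomials of degree less than $N$. Since $|\int_{-\rho}^\rho y^rp_j(y)\,dy|\le(2\rho)^{1/2}\rho^r$, we have $|(\Pi y^r)(z)|\le N^2(3S)^r$ for $r\ge N$. The $r$th Taylor coefficient of $v$ is at most $M(6S)^{-r}$ in modulus. Summing over $r\ge N$ gives $|\Pi v(z)-v(z)|\le4N^2M2^{-N}$. $\square$

**LEMMA 5.2.** *Suppose that $\int e^{\sigma|t|}|\phi(t)|\,dt<\infty$ for some $\sigma>0$, and fix $R>0$. There is an estimator $\hat g$ such that, for all real $y$,*

$$\|\hat g(y)-g(y)\|\le Ce^{\theta}\exp(-ce^{-\theta}\log n),\qquad\theta=\pi|y|/(2\sigma).$$

**PROOF.** The density $g$ is analytic and uniformly bounded in the strip $|\operatorname{Im}z|<\sigma$. The function $w(z)=\tanh\{\pi z/(4\sigma)\}$ maps this strip conformally onto the unit disc. Apply Lemma 5.1 to $v=g\circ w^{-1}$ with $\rho=S=\min\{w(R),1/7\}$, $N=\lceil(\log n)/5\rceil$ and

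$$\hat c_j=n^{-1}\sum_ip_j(w(Y_i))\,w'(Y_i)\,1\{|w(Y_i)|<\rho\}.$$

On the circle of radius $\rho$ the error is $O(n^{-1/10})$. By Cauchy's formula, the $r$th Taylor coefficient of $\hat v$ estimates that of $v$ with error $O(n^{-1/10}\rho^{-r})$.

Keep the first $N'=\lceil c\log n\rceil$ terms of the Taylor series of $\hat v$, and evaluate their sum at $w(y)$. For small $c$, the retained terms contribute an error $O(n^{-1/20})$. The omitted terms of $v$ contribute at most $C|w(y)|^{N'}/(1-|w(y)|)$. Finally, $1-|w(y)|\ge e^{-\theta}$. $\square$

**PROOF OF THEOREM 2.** Use (2.2) with $V=L_\lambda$ and the estimator of Lemma 5.2. For fixed $\lambda$ and $D$, (5.1) gives

$$\limsup_nr_n(R)\le C\lambda^{-k}+\sup_{|x|>D}|L_\lambda(x)|.$$

The last term tends to zero as $D\to\infty$, by the Riemann–Lebesgue lemma. Now let $\lambda\to\infty$.

For the second assertion, put $\tilde K(x)=K_\lambda(x)e^{-\lambda x^2}$. Expanding $e^{-u^2/\lambda}$ and using the vanishing moments of $K$, we find that, for $0\le r\le m$ and every $j$,

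$$\int x^r\tilde K(x)\,dx=\lambda^{-r}\int u^rK(u)e^{-u^2/\lambda}du=1\{r=0\}+O(\lambda^{-j}).$$

Hence $\tilde K*f(x_0)=f(x_0)+O(\lambda^{-k})$, since (1.2) and the bound on $f$ also bound its first $m$ derivatives.

The transform $\phi_{\tilde K}$ is the convolution of $\phi_K(\cdot/\lambda)$ with the $N(0,2\lambda)$ density, so

$$|\phi_{\tilde K}(u+iv)|\le\exp[\{v^2-(|u|-\lambda)_+^2\}/(4\lambda)].$$

By assumption, $1/\phi$ is entire and bounded by $Ce^{C|t|}$. In the inversion integral for $V=\mathcal F^{-1}[\phi_{\tilde K}/\phi]$, move the contour to $\operatorname{Im}t=-\lambda\operatorname{sgn}x$. This gives $|V(x)|\le e^{\lambda(C_1-|x|)}$ for $\lambda\ge1$. With $D=C_1+1$, the error of (2.2) is therefore at most $C(\lambda^{-k}+e^{-\lambda}+e^{C_1\lambda}n^{-c})$. Take $\lambda$ to be a small multiple of $\log n$. $\square$

Two further lemmas describe the deconvolution kernels. The first is a quantitative form of Wiener's lemma. For general results of its two types, see Gröchenig and Klotz (2013) and Chover, Ney and Wainger (1973).

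**LEMMA 5.3.** *Assume (A1).*

*(i) If $|\phi(t)|\ge c\exp(-C|t|^s)$ for all $t$ and some $s>0$, then $\|L_\lambda\|_1\le\exp(C\lambda^s)$ for $\lambda\ge1$.*

*(ii) Assume also (A2) and (A3). Let $\psi$ be infinitely differentiable with $\psi(0)=1$, and suppose that $\psi/\phi$ and all its derivatives are integrable over $|t|\ge1$. Put $U=\mathcal F^{-1}[\psi/\phi]$. If $p<\infty$, then $|x|^{1+p}U(x)\to-A$ as $|x|\to\infty$. If $p=\infty$, then $U(x)=O(|x|^{-j})$ for every $j$.*

**PROOF.** (i) The function $\phi_K((t-t_0)/\delta)\{\phi(t)-\phi(t_0)\}$ is the transform of

$$e^{-it_0x}E\big[e^{it_0\varepsilon}\{K_\delta(x-\varepsilon)-K_\delta(x)\}\big].$$

The $L_1$ norm of the latter is at most $CE\min(1,\delta|\varepsilon|)\le C\delta^q$. Let $\mu=\min_{|t|\le\lambda+1}|\phi(t)|$, and take $\delta=c\mu^{1/q}\le1$ so that this norm is at most $\mu/2$.

Take a partition of unity on $[-\lambda,\lambda]$ consisting of $O(\lambda/\delta)$ translates of a fixed smooth bump, rescaled so that each is supported in an interval $|t-t_0|\le\delta/2$. On each interval expand $1/\phi$ in a geometric series about $1/\phi(t_0)$. Each piece has an inverse transform of $L_1$ norm at most $C/\mu$. Thus $\|L_\lambda\|_1\le C\lambda\mu^{-1-1/q}$.

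(ii) If $p=\infty$, then $\phi$ is smooth on the whole line, and integration by parts suffices. Let $p<\infty$. For bounded $u$, write $\tau(u)=\lim_{|x|\to\infty}|x|^{1+p}u(x)$ when this limit exists and is finite. Splitting the convolution integral at $x/2$ and using dominated convergence gives

$$\tau(u_1*u_2)=\tau(u_1)\textstyle\int u_2+\tau(u_2)\int u_1.$$

Let $v=K_\delta-K_\delta*f_\varepsilon$, with $\delta$ so small that $\|v\|_1\le\frac12$. Then $\int v=0$ and $\tau(v)=-A$, so $\tau(v^{*r})=0$ for $r\ge2$. Among $r$ numbers with sum $x$, one has modulus at least $|x|/r$. Hence $|x|^{1+p}|v^{*r}(x)|\le Cr^{2+p}2^{-r}$, and $\tau(\sum_{r\ge1}v^{*r})=-A$.

We have $\phi=1-\phi_v$ on $|t|\le\delta/2$. Therefore

$$\mathcal F^{-1}[\phi_K(2t/\delta)\psi/\phi]=u_0+u_0*\sum_{r\ge1}v^{*r},$$

where $u_0$ is a Schwartz function with integral 1. This function has $\tau=-A$. The rest of $\psi/\phi$ is smooth with integrable derivatives, and contributes $O(|x|^{-j})$ for every $j$. $\square$

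Under (A2), the kernel $L_\lambda$ is exponentially large, and its tails need not be small enough for direct truncation. We factor its high-frequency part and truncate the two factors separately.

**LEMMA 5.4.** *Assume (A1) and (A2), and fix an integer $j\ge1$. There is a constant $C$ with the following property. For $\lambda\ge1$ and $D\ge C\lambda^{\beta-1}$, there is a real function $V$, supported in $[-D,D]$, such that $\|V\|_\infty\le\exp(C\lambda^\beta)$ and, for all $f\in\mathcal C$,*

$$\Big|f(x_0)-V*g(x_0)-\int_{|x|>D}L_1(x)g(x_0-x)\,dx\Big|\le C(\lambda^{-k}+\lambda^{2b+2}D^{-j}).\tag{5.2}$$

**PROOF.** Let $V_1=\mathcal F^{-1}[\{\phi_K(t/\lambda)-\phi_K(t)\}/a(t)]$. Its transform is supported in $\frac12\le|t|\le\lambda$, and (A2) gives

$$|V_1(x)|\le C\lambda^{b+1}(1+|x|)^{-j-1}.\tag{5.3}$$

For the second factor we use Ehrenpreis cutoffs [see Hörmander (1983), Section 1.4]. For $i\ge0$, put $\nu_i=2^{i-2}$ and $Q_i=j+\lceil\nu_i^\beta\rceil$. Let $\chi_i$ be the indicator of $[-3\nu_i/2,3\nu_i/2]$ convolved with $Q_i$ copies of a fixed smooth even density, rescaled to have support in $|t|\le\nu_i/(2Q_i)$. Then $\chi_i=1$ on $|t|\le\nu_i$, $\chi_i=0$ on $|t|\ge2\nu_i$, and $|\chi_i^{(r)}|\le(CQ_i/\nu_i)^r$ for $r\le Q_i$.

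Let $I$ be the first index with $\nu_I\ge\lambda$, and put

$$V_2=\sum_{i<I}\ell_i,\qquad\ell_i=\mathcal F^{-1}\big[(\chi_{i+1}-\chi_i)\exp(|t|^\beta/\gamma)\big].$$

Clearly $\|V_2\|_\infty\le\exp(C\lambda^\beta)$. On $\nu_i\le|t|\le4\nu_i$, Cauchy's estimate bounds the $r$th derivative of $\exp(|t|^\beta/\gamma)$ by $r!(2/\nu_i)^r\exp(C\nu_i^\beta)$. Leibniz's rule and $Q_i$ integrations by parts now give

$$|\ell_i(x)|\le\nu_i(C\nu_i^{\beta-1}/|x|)^{Q_i}.$$

If $|x|\ge D/2$ and the constant in the statement is large enough, the ratio in parentheses is at most $\frac12$. Hence

$$\sup_{|x|\ge D/2}|V_2(x)|\le\sum_i\nu_i2^{-\nu_i^\beta}(C\nu_i^{\beta-1}/D)^j\le CD^{-j}.\tag{5.4}$$

The transform of $V_2*g$ is $(\chi_I-\chi_0)a\phi_f$. Therefore

$$\|V_2*g\|_\infty\le C\lambda^{b+1},\qquad K_\lambda*f=L_1*g+V_1*(V_2*g).$$

Let $V_1^\circ$ and $V_2^\circ$ be the restrictions of $V_1$ and $V_2$ to $[-D/2,D/2]$. By (5.3), replacing $V_1$ by $V_1^\circ$ changes the last expression by at most $C\lambda^{2b+2}D^{-j}$. By (5.4) and $\int g=1$, then replacing $V_2$ by $V_2^\circ$ changes it by at most $C\lambda^{b+1}D^{-j}$. Take $V=L_11_{[-D,D]}+V_1^\circ*V_2^\circ$ and use (5.1). $\square$

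**PROOF OF THEOREM 3.** By Lemma 5.3(ii), the integral in (5.2) is $O(D^{-j})$ if $p=\infty$. If $p<\infty$, then as $D\to\infty$ it lies, uniformly in $f$, in the interval

$$\big[-\{A+o(1)\}D^{-1-p},\;0\big].\tag{5.5}$$

It remains to estimate $V*g(x_0)$. When $|x_0|+D<R$, the sample mean of $V(x_0-Y_i)$ is available, and its error is at most $n^{-1/2}\exp(C\lambda^\beta)$.

*The case $\beta>1$.* Fix $j$ with $j(\beta-1)\ge2b+2+k$, so that the right side of (5.2) is $O(\lambda^{-k})$. Put

$$\zeta=(\log n)^{1/\beta'}/R,\qquad\text{so that}\quad D_n/R=\zeta\{\log(e+\zeta)\}^{-1/\beta'}.\tag{5.6}$$

Note that $N_n\to\infty$ uniformly over $R\ge R_0$. Let $\zeta_0$ be a large constant.

If $\zeta\le\zeta_0$, then $N_n\asymp\log n$ and $R\asymp R+D_n$. Take $D=R/2$ and $\lambda=c(\log n)^{1/\beta}$. For small $c$, Lemma 5.4 applies and the sample mean has error at most $n^{-1/4}$. This proves (2.4).

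If $\zeta>\zeta_0$, we extrapolate. Fourier inversion shows that $g$ is entire and $|g(z)|\le C\exp(C|z|^{\beta'})$. Apply Lemma 5.1 with

$$v=g,\quad\rho=R,\quad N=\lfloor N_n/4\rfloor,\quad S=c_1D_n,\quad\hat c_r=n^{-1}\sum_ip_r(Y_i)1\{|Y_i|<R\}.$$

Choose $c_1\le\frac13$ so small that $M\le C2^{N/2}$. Then choose $\zeta_0$ so large that $S\ge R$, which is possible by (5.6). Since $(3S/R)^N\le\zeta^N\le n^{1/4}$, we obtain $\|\hat g(y)-g(y)\|\le Ce^{-c_2N_n}$ for $|y|\le S$.

Take $D=S/2$ and $\lambda=cN_n^{1/\beta}$. For small $c$, Lemma 5.4 applies, and (2.2) estimates $V*g(x_0)$ with error at most

$$CD\exp(C\lambda^\beta-c_2N_n)=O(e^{-c_2N_n/2}).$$

As $D\asymp R+D_n$, this again proves (2.4).

*The case $\beta=1$.* Fix $j\ge(2+p)\{1+(2b+2)/k\}$. First let $R$ be fixed. For $0<\sigma<1/\gamma$ and $0<\eta<1$, put

$$D=(1-\eta)(2\sigma/\pi)\log\log n-|x_0|,\qquad\lambda=D^{(2+p)/k}.$$

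The right side of (5.2) is $O(D^{-2-p})$. By Lemma 5.2, (2.2) estimates $V*g(x_0)$ with error at most

$$CDe^{C\lambda}(\log n)\exp\{-c(\log n)^\eta\}=o(D^{-1-p}).$$

By (5.5), the estimator $\hat T-\frac12AD^{-1-p}$ has error at most $\{\frac12+o(1)\}AD^{-1-p}$. Letting $\sigma\uparrow1/\gamma$ and $\eta\downarrow0$ gives the stated constant.

Since $r_n(R)$ is nonincreasing in $R$, this also proves (2.4) for $R_0\le R\le\log\log n$. For larger $R$, use the sample mean with $D=R/2$ and $\lambda=\min\{c\log n,D^{(2+p)/k}\}$, where $c$ is small. $\square$

We turn to the lower bounds. Let $[u]$ be the smallest constant that can replace $B$ in (1.2) for the function $u$. Put

$$\|u\|_*=\sum_{i\in\mathbb Z}\sup_{[i,i+1]}|u|,\qquad d_R(\Delta)=\int_{-R}^R|\Delta|+\Big|\int_{-\infty}^{-R}\Delta\Big|+\Big|\int_R^\infty\Delta\Big|.$$

For smooth $u$ we have $\|u\|_*\le\|u\|_1+\|u'\|_1$ and $[u]\le2\|u^{(m)}\|_\infty^{1-\alpha}\|u^{(m+1)}\|_\infty^\alpha$.

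**LEMMA 5.5.** *(i) There is $c_0>0$ such that, if $0<\eta\le1$ and $\|u\|_*\le c_0\eta$, then some smooth $f_*\ge|u|$ satisfies $\int f_*=\eta$ and $[f_*]\le B/2$.*

*(ii) For $f_1,f_2\in\mathcal C$,*

$$r_n(R)^2\ge\tfrac14\{f_1(x_0)-f_2(x_0)\}^2\{1-\tfrac n2d_R((f_1-f_2)*F_\varepsilon)\}.$$

*(iii) Let $h$ be real and smooth, with $\int h=0$ and $\|h\|_*+[h]\le C$. Then $ch$ is a difference of two members of $\mathcal C$, where $c\in(0,1]$ depends only on $C$ and the class. If $d_R(h*F_\varepsilon)\le1/n$, then $r_n(R)\ge c|h(x_0)|/3$.*

**PROOF.** For (i), take a smooth compactly supported function $\omega\ge1_{[0,1]}$. The function $\sum_i(\sup_{[i,i+1]}|u|)\,\omega(\cdot-i)$ dominates $|u|$, and its integral and seminorm are at most $C\|u\|_*$. Add the missing mass as a sufficiently wide smooth bump.

For (ii), the two distributions of $Z$ are at total variation distance $d_R/2$. The two sample distributions therefore have a common part of mass at least $1-nd_R/2$. Integrate the inequality $(T-\theta_1)^2+(T-\theta_2)^2\ge(\theta_1-\theta_2)^2/2$, with $\theta_i=f_i(x_0)$, against this common part.

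For (iii), apply (i) with $u=ch$ and $\eta=1$, and use the pair $f_*+ch$ and $f_*$. $\square$

**PROOF OF THEOREM 4.** Suppose that, on $\mathcal C$, the distribution of $Z$ determines $f(x_0)$. We show that $R_*\le R$.

Fix $\eta>0$, and let $U=\mathcal F^{-1}[\phi_\kappa(\eta t)/\phi(t)]$. Write $\kappa_{1/\eta}=\sum_{i\ge0}u_i$, where $u_0=K*\kappa_{1/\eta}$ and $u_i=(K_{2^i}-K_{2^{i-1}})*\kappa_{1/\eta}$ for $i\ge1$. Carlson's inequality $\|u\|_1^2\le C\|\phi_u\|_2\|\phi_u'\|_2$ gives $\|u_i\|_1\le C\exp(-c2^{i\vartheta})$, with constants depending on $\eta$.

We have $U=\sum_iL_{2^{i+1}}*u_i$, and the $i$th term has its spectrum in $[-2^i,2^i]$. Since $\vartheta>\bar\beta$, Lemma 5.3(i) and Bernstein's inequality show that $U$ and all its derivatives are integrable, and hence bounded.

Let $s,s'>R+\eta$ and $h=U(\cdot-s)-U(\cdot-s')$. Then $h*F_\varepsilon$ is supported in $(R,\infty)$ and has integral zero, so $d_R(h*F_\varepsilon)=0$. Lemma 5.5(iii) and our supposition give $h(x_0)=0$. Letting $s'\to\infty$ gives $U(x_0-s)=0$. The same argument applies for $s<-R-\eta$.

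Thus $U$ is supported in $|x-x_0|\le R+\eta$. It follows that $\Psi(t)\phi_\kappa(\eta t)$ extends to an entire function bounded by $C_\eta e^{(R+\eta)|z|}$. This holds for every $\eta$. So $\Psi$ has a meromorphic extension, and this extension has no poles, because $\phi_\kappa(\eta z)\to1$ as $\eta\to0$ for each $z$.

We use the following consequence of the minimum modulus theorem [Levin (1964), Chapter I, Theorem 11]. For each $\delta>0$ there is $C_\delta$ such that, if $\Phi$ is entire, $\Phi(0)=1$ and $|\Phi(z)|\le e^{\eta|z|}$, then every annulus $\rho\le|z|\le(1+\delta)\rho$ contains a circle about the origin on which $|\Phi|\ge e^{-C_\delta\eta\rho}$. Apply this to $\Phi(z)=\phi_\kappa(\eta z)$. The maximum principle gives

$$R_*\le(R+\eta)(1+\delta)+C_\delta\eta.$$

Let $\eta\to0$ and then $\delta\to0$. $\square$

The last lemma supplies the correction mentioned in Section 3.

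**LEMMA 5.6.** *Assume (A1), and let the error be supersmooth of order $\beta>1$. There is $C_0$ such that the following holds for all large integers $N$, with $D=N^{1/\beta'}$. Let $h$ be real and integrable with $\int h=0$. Suppose that $\Gamma(y)=\int_{-\infty}^yh*F_\varepsilon$ extends to an entire function with $|\Gamma|\le e^{-C_0N}$ on $|z|\le D$. Then there is a real smooth function $h_1$, with $\int h_1=0$ and $\|h_1\|_*+[h_1]\le e^{-N}$, such that*

$$d_R((h-h_1)*F_\varepsilon)\le4(2R/D)^N\qquad\text{for }R\le D/2.$$

**PROOF.** Let $J(z)=\{\sin(z/D)/(z/D)\}^{2N}$. Then $4^{-N}\le|J|\le4^N$ on $|z|\le D$, and $|J(x)|\le4^N(1+|x|/D)^{-2N}$ for real $x$. Let $P$ be the Taylor polynomial of $\Gamma/J$ at zero of degree $N-1$. Cauchy's estimates give

$$|P(z)|\le4^Ne^{-C_0N}(1+|z|/D)^N.$$

Put $\Gamma_1=PJ$. Then $|\Gamma_1|\le32^Ne^{-C_0N}$ on the disc, and $\|\Gamma_1\|_1\le2D\,16^Ne^{-C_0N}$.

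The function $\Gamma_1$ has exponential type at most $2N/D=\nu/2$, where $\nu=4N^{1/\beta}$. Its spectrum therefore lies in $[-\nu/2,\nu/2]$, and $h_1=L_\nu*\Gamma_1'$ satisfies $h_1*F_\varepsilon=\Gamma_1'$ and $\int h_1=0$. By Lemma 5.3(i) and Bernstein's inequality,

$$\|h_1^{(r)}\|_1\le\nu^{r+1}\|L_\nu\|_1\|\Gamma_1\|_1\le e^{(C-C_0)N},\qquad0\le r\le m+2,$$

where $C$ does not depend on $C_0$.

For large $C_0$, this gives the required bound on $h_1$, and we also have $|\Gamma-\Gamma_1|\le1$ on the disc. Since $\Gamma-\Gamma_1$ has a zero of order at least $N$ at the origin, Schwarz's lemma bounds it by $(2R/D)^N$ on $|z|\le2R$. By Cauchy's estimate, its derivative is at most $R^{-1}(2R/D)^N$ on $[-R,R]$. As $\Gamma-\Gamma_1$ vanishes at $\pm\infty$, the bound on $d_R$ follows. $\square$

**PROOF OF THEOREM 5.** Let $H=K_2-K$. Then $H(0)>0$, and $\phi_H$ is supported in $\frac12\le|t|\le2$. For $\lambda\ge1$, put

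$$h(x)=\lambda^{-k}H(\lambda(x-x_0)).$$

We have $\int h=0$ and $\|h\|_*+[h]\le C$.

We first recover Fan's bound for uncensored data. The function $\Delta=h*F_\varepsilon$ satisfies $\|\Delta\|_\infty\le C\exp(-c\lambda^\beta)$ and $\int|y|^q|\Delta(y)|\,dy\le C$. Splitting at $|y|=n^{2/q}$ shows that $\|\Delta\|_1\le1/n$ when $\lambda$ is a large multiple of $(\log n)^{1/\beta}$. Lemma 5.5(iii) gives $r_n(R)\ge c(\log n)^{-k/\beta}$ for every $R$. This proves the theorem if $\beta=1$, or if $\beta>1$ and $\zeta\le\zeta_0$ in (5.6), for any fixed $\zeta_0$.

Now let $\beta>1$ and $\zeta>\zeta_0$, where $\zeta_0$ is so large that $D_n/(2R)\ge(e+\zeta)^{1/4}$ for all such $\zeta$. Take

$$N=\lceil8N_n\rceil,\quad D=N^{1/\beta'},\qquad\text{so that}\quad(2R/D)^N\le n^{-2}.\tag{5.7}$$

Let $\lambda=C_1N^{1/\beta}$. The function

$$\Gamma(z)=\frac1{2\pi}\int e^{-itz}\,\frac{\phi_h(t)\phi(t)}{-it}\,dt$$

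is bounded on $|z|\le D$ by

$$C\exp(2\lambda D-c\lambda^\beta)=C\exp\{(2C_1-cC_1^\beta)N\}.$$

For large $C_1$, Lemma 5.6 applies. Lemma 5.5(iii), applied to $h-h_1$, gives

$$r_n(R)\ge c\{H(0)\lambda^{-k}-e^{-N}\}\ge cN_n^{-k/\beta}.\qquad\square$$

**PROOF OF THEOREM 6.** In each case we choose a density $G$ such that, for some $c_1>1/\gamma$ and every $j\ge0$,

$$|\phi_G^{(j)}(t)|\le C_j\exp(-c_1|t|^\beta).\tag{5.8}$$

Then $U=\mathcal F^{-1}[\phi_G/\phi]$ is real and has bounded derivatives of all orders. By Lemma 5.3(ii), $U(x)\sim-A|x|^{-1-p}$. In particular, $\|U\|_*<\infty$, $\int U=1$ and $U*F_\varepsilon=G$.

*The case $\beta>1$.* There is a nonzero entire function satisfying

$$|G(x+iy)|\le C\exp(-c|x|^{\beta'}+C|y|^{\beta'});\tag{5.9}$$

see Gel'fand and Shilov (1968), Chapter IV, on the nontriviality of the spaces of type $S$. Replacing $G(z)$ by a multiple of $G(z)\overline{G(\bar z)}$, we may assume that it is a density on the real line. Moving the contour in the Fourier integral gives (5.8) with some $c_1>0$, and a dilation of $G$ makes $c_1>1/\gamma$.

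Put $h=U(\cdot-s)-U(\cdot-s^2)$. Then $\int h=0$, $\|h\|_*+[h]\le C$, and $|h(x_0)|\sim As^{-1-p}$ as $s\to\infty$. Let $\zeta_0$ be as in the preceding proof.

If $\zeta\le\zeta_0$, take $s=R+C_1(\log n)^{1/\beta'}$. For large $C_1$,

$$d_R(h*F_\varepsilon)\le4\int_{-\infty}^{R-s}G\le1/n.$$

Since $s\asymp R+D_n$, Lemma 5.5(iii) gives the result.

If $\zeta>\zeta_0$, use (5.7) and take $s=C_1D$ with $C_1\ge2$. Here $\Gamma(z)=\int_s^{s^2}G(z-x)\,dx$. By (5.9), $|\Gamma(z)|\le C\exp\{(C-cC_1^{\beta'})N\}$ on $|z|\le D$. For large $C_1$, Lemmas 5.6 and 5.5(iii) give

$$r_n(R)\ge c\{|h(x_0)|-e^{-N}\}\ge cD_n^{-1-p}.$$

*The case $\beta=1$.* Fix $\sigma>1/\gamma$ and $0<\eta<1$. Let $G(x)$ be proportional to $\exp[-\cosh\{\pi x/(2\sigma)\}]$. On each closed substrip of $|\operatorname{Im}z|<\sigma$ it decreases faster than any exponential, so moving the contour gives (5.8).

Let $\kappa$ be any smooth density supported in $[-1,1]$, and put $\tilde U=U*\kappa_\delta$. Since $U$ is integrable with integral 1, as $\delta\to0$ we have

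$$\|\tilde U-\kappa_\delta\|_1\to0,\qquad\|(\tilde U-\kappa_\delta)'\|_1\to0,\qquad[\tilde U]\to0.$$

Fix $\delta$ so small that $[\tilde U]\le B/2$ and, for every $s$, Lemma 5.5(i) applies to

$$u=|\tilde U-\kappa_\delta|(\cdot-s)+|\tilde U-\kappa_\delta|(\cdot-s^2).$$

Let $f_*$ be the resulting function of mass $\eta$. Since $\kappa_\delta\ge0$, both

$$f_1=(1-\eta)\tilde U(\cdot-s)+f_*\qquad\text{and}\qquad f_2=(1-\eta)\tilde U(\cdot-s^2)+f_*$$

belong to $\mathcal C$. The function $\tilde U$ has the same tail asymptotics as $U$, so $|f_1(x_0)-f_2(x_0)|\sim(1-\eta)As^{-1-p}$ as $s\to\infty$.

Take $s=R+1/\delta+(1+\eta)(2\sigma/\pi)\log\log n$. Then

$$d_R((f_1-f_2)*F_\varepsilon)\le4\int_{-\infty}^{R+1/\delta-s}G\le C\exp\{-\tfrac12(\log n)^{1+\eta}\}=o(1/n).$$

Lemma 5.5(ii) gives, uniformly in $R$,

$$r_n(R)\ge\tfrac12\{1-\eta-o(1)\}As^{-1-p}.$$

This proves the first assertion. For fixed $R$, let $\sigma\downarrow1/\gamma$ and $\eta\downarrow0$ to obtain the second. $\square$
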